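# The Limits of Finding k in Latent k-Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhattacharyya, Kannan and Kumar (2021) recover the number $k$ of vertices of a Latent $k$-Polytope (LkP) from the data and a weight $\delta$. They assume that the vertices are non-negative, that each has a $\delta$ fraction of its length orthogonal to the others, and that each has a $\delta$ fraction of the latent points nearby. The unknown noise level $\sigma$ must be at most $\delta^3\rho/20$, where $\rho$ is the length of the shortest vertex. This paper keeps their separation and proximity conditions and determines how far the result extends as $\delta\to0$. The best exponent of $\delta$ is exactly 2. A polynomial time algorithm finds $k$ when $\sigma\le10^{-4}\delta^2\rho$, while under $\sigma\le6\delta^2\rho$ the same data can fit two values of $k$. For fixed $\beta>3/2$ and $\sigma\le10^{-4}\delta^\beta\rho$, the worst-case number of values that fit is exactly $\lceil1/(2\beta-3)\rceil$. Without non-negativity the best exponent is exactly $5/2$. If the original assumptions are kept but $\delta$ is withheld, the worst-case number of values that fit $n$ points is $\log_2\log_2n\pm O(1)$.

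## 1. Introduction

In a Latent $k$-Polytope, data points are perturbations of hidden points of a polytope with $k$ vertices. The model covers topic models, clustering and non-negative matrix factorization (NMF). Most algorithms for learning the vertices take $k$ as an input.

Theorem 9 of (Bhattacharyya et al., 2021), henceforth BKK, computes $k$ instead. Its algorithm knows neither the noise level nor the size of the polytope, and the vertices may have very different lengths. In return it needs noise of order $\delta^3\rho$, non-negative vertices, and the value of $\delta$. This paper asks how much of each requirement is necessary.

We answer by counting the values of $k$ that can explain one data matrix. If there are two, no algorithm can find $k$, whatever its running time. The table gives the worst-case count under the separation and proximity conditions of BKK, with $\sigma\le10^{-4}\delta^\beta\rho$. Here $\beta$ is fixed, $\delta$ is sufficiently small, and implied constants depend on $\beta$.

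| Vertices | $3/2<\beta<2$ | $\beta=2$ | $2<\beta<5/2$ | $\beta\ge5/2$ |
|---|---|---|---|---|
| Non-negative | $\lceil1/(2\beta-3)\rceil$ | 1 | 1 | 1 |
| Any sign | $\Theta(\delta^{\beta-2})$ | $\Theta(\log\log(1/\delta))$ | between 2 and $O(1)$ | 1 |

BKK treat the first row at $\beta=3$.

**Contributions:**

- For non-negative vertices, we construct data attaining the first row, and give a polynomial time algorithm whose list of candidates has that optimal length (Theorem 3, Corollary 5). The vertices in the examples are probability vectors.
- The singular value thresholding rule of BKK cannot go below exponent $5/2$, however its multiplier is tuned (Proposition 6).
- We prove the second row. In particular, non-negativity can be dropped while the exponent improves from 3 to $5/2$, still in polynomial time (Theorem 7).
- Under the original assumptions, we determine up to an additive constant how many values of $k$ can survive when $\delta$ is withheld (Theorem 10).

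## 2. Preliminaries and Problem Definition

**Notation:** $B_j$ is column $j$ of a matrix $B$, and $B_S$ is the average of the columns in $S$. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for spectral norm and $s_r$ for the $r$th singular value. $\mathsf{CH}$ denotes convex hull and $\mathsf{dist}$ denotes Hausdorff distance. The distance from a point to a set is $d(x,T)$, with $d(x,\emptyset)=\infty$. $J$ is the all-ones matrix. As in BKK, convex programs of polynomial size (here semidefinite programs) count as solvable in polynomial time, and rounding is ignored.

### 2.1. Standard assumptions and problem statement

Fix $\alpha,\gamma\in(0,1]$, a rational $\delta\in(0,1)$ and a positive integer $N\le1/\delta$. Throughout, $\delta n$ is an integer.

**Definition 1.** Let $A$ be a $d\times n$ matrix. Let $M$ have $k\le N$ non-zero columns, and let $P$ be a $d\times n$ matrix with columns in $K=\mathsf{CH}(M)$. Put
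$$\rho=\min_\ell|M_\ell|,\qquad \sigma=\|A-P\|/\sqrt n,\qquad \tau=\sigma/\sqrt\delta .$$
The pair $(M,P)$ is a *model* of $A$ if for every $\ell$,
$$d\big(M_\ell,\mathrm{Span}\{M_j:j\ne\ell\}\big)\ge\alpha|M_\ell|,\tag{1}$$
$$S_\ell=\{j:|P_j-M_\ell|\le4\tau\}\ \text{ has at least $\delta n$ elements},\tag{2}$$
$$\tau\le\gamma\alpha\rho.\tag{3}$$
The model is *non-negative* if $M\ge0$.

Condition (1) is equivalent to the existence of *dual vectors* $v_\ell$ with $v_\ell\cdot M_\ell=1$, $v_\ell\cdot M_j=0$ for $j\neq\ell$, and $|v_\ell|\le1/(\alpha|M_\ell|)$. If $\gamma<1/8$, the sets $S_\ell$ are disjoint, so $N=\lfloor1/\delta\rfloor$ is no restriction.

**Definition 2.** $L$ is the maximum, over all data matrices, of the number of values that $k$ takes among the models of the matrix. $L_+$ is defined in the same way for non-negative models.

Algorithms receive $A$ and the parameters $\alpha,\gamma,\delta,N$. They do not receive $\sigma$ or $\rho$.

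Theorem 9 of BKK concerns non-negative models with $\alpha=\delta$, $N=\lfloor1/\delta\rfloor$ and $\gamma=\delta^{3/2}/20$. By *exponent $\beta$* we mean the same $\alpha$ and $N$ with $\gamma=10^{-4}\delta^{\beta-3/2}$. Condition (3) then reads $\sigma\le10^{-4}\delta^\beta\rho$.

### 2.2. Two geometric lemmas

The subset smoothed polytope of (Bhattacharyya & Kannan, 2020) is
$$H=\mathsf{CH}\{A_S:|S|=\delta n\}=\Big\{Ax:\ \textstyle\sum_jx_j=1,\ 0\le x_j\le\frac1{\delta n}\Big\}.$$
We use their elementary bound $|B_S|\le\|B\|/\sqrt{|S|}$.

**Lemma 1.** *(a) Take two models of $A$, with possibly different weights $\delta,\delta'$. Every point of $K'$ is within $(\sigma+5\sigma')/\sqrt{\delta'}$ of $K$.*

*(b) From $A$ and $\delta$ one can compute in polynomial time a set $X$ of at most $n$ points such that $\mathsf{dist}(\mathsf{CH}(X),K)\le6\tau$ for every model of $A$.*

*Proof.* (a) The vertex $M'_\ell$ is within $4\tau'$ of $P'_{S'_\ell}$. That point is within $(\sigma+\sigma')/\sqrt{\delta'}$ of $P_{S'_\ell}\in K$. Convexity extends the bound to all of $K'$.

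(b) Averaging in the same way shows that $K$ lies within $5\tau$ of $H$, and $H$ lies within $\tau$ of $K$. Minimize $\xi$ over $d\times n$ matrices $X$ subject to
$$\|A-X\|\le\xi\sqrt{\delta n},\qquad d(X_j,H)\le5\xi\quad\text{for all }j.$$
The pair $(P,\tau)$ is feasible, so the optimum has $\xi\le\tau$. Hence each $X_j$ is within $6\tau$ of $K$. Also $|A_S-X_S|\le\tau$ whenever $|S|=\delta n$. So $H$ lies within $\tau$ of $\mathsf{CH}(X)$, and $K$ lies within $6\tau$ of it. ∎

Whenever $Q=\mathsf{CH}(X)$ and $\mathsf{dist}(Q,K)\le\varepsilon$, we fix points $m_\ell\in Q$ with $|m_\ell-M_\ell|\le\varepsilon$. For a unit vector $u$, put $\mathrm{gap}_u(y)=\max_{q\in Q}u\cdot q-u\cdot y$. This function is affine and non-negative on $Q$, and
$$\mathrm{gap}_u(m_\ell)\le2\varepsilon\quad\text{if $M_\ell$ maximizes $u\cdot y$ over $K$.}\tag{4}$$

The next lemma reworks the separating hyperplane argument in Theorem 5 of BKK.

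**Lemma 2.** *Let $X$ be finite, $Q=\mathsf{CH}(X)$ and $\mathsf{dist}(Q,K)\le\varepsilon$. Suppose each vertex $M_\ell$ with $\ell\in I$ is at distance at least $\Delta>0$ from the convex hull of all the other vertices. There are affine 1-Lipschitz functions $g_\ell$, $\ell\in I$, such that:*

*(a) $g_\ell(m_\ell)\le2\varepsilon$.*

*(b) If $y$ is within $\varepsilon$ of a convex combination $\sum_j\lambda_jM_j$, then $g_\ell(y)\ge(1-\lambda_\ell)\Delta$. Hence on $Q$ we have $g_\ell\ge0$, and $g_\ell+g_j\ge\Delta$ for $j\ne\ell$.*

*(c) If $\Delta>4\varepsilon$, then $X$ contains $|I|$ points at pairwise distance at least $\Delta-4\varepsilon$.*

*Proof.* Choose a unit vector $u_\ell$ with $u_\ell\cdot(M_\ell-M_j)\ge\Delta$ for all $j\ne\ell$. Then $g_\ell(y)=u_\ell\cdot(M_\ell-y)+\varepsilon$ satisfies (a) and (b). By (a), some $x_\ell\in X$ has $g_\ell(x_\ell)\le2\varepsilon$. By (b), $g_\ell(x_j)\ge\Delta-2\varepsilon$ for $j\neq\ell$. This gives (c). ∎

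Non-negative vertices have non-negative inner products, so $|\sum_\ell\lambda_\ell M_\ell|^2\ge\rho^2\sum_\ell\lambda_\ell^2$ for convex weights $\lambda$. Thus every non-negative model satisfies
$$\rho/\sqrt k\le d(0,K)\le\rho.\tag{5}$$

### 2.3. Related Literature

The closest work is BKK, from which we take the idea of estimating $\rho$ by the distance from the origin to the smoothed data. We know of no earlier improvement of their exponent, and of no lower bound for it.

(Bhattacharyya & Kannan, 2020) and (Bhattacharyya et al., 2023) learn the vertices with $k$ given. They measure separation against the longest vertex and the diameter respectively. Condition (1) measures it against each vertex's own length, and the examples behind the table exploit this.

In near-separable NMF, where the noise is bounded column by column, (Gillis & Luce, 2014) detect the rank by a linear program that takes the noise level as a parameter. Test (i) in Algorithm 1 below descends from the robust loner test of (Arora et al., 2012) and the pruning step of (Bhattacharyya et al., 2023). Those tests delete a ball around a point, whereas ours deletes a set defined by convex combinations.

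It is well known that data can have valid clusterings at several scales. (Bhattacharyya et al., 2020) exclude this in $k$-means by an assumption that forbids tight sub-clusters. We measure how much ambiguity the standard LkP assumptions leave.

## 3. Finding k when the vertices are non-negative

**Theorem 3.** *(a) Suppose $\gamma<1/750$ and $12\gamma\alpha\sqrt N\le1$. A polynomial time algorithm outputs a list of at most*
$$1+\left\lfloor\frac{\log(4\sqrt N)}{\log(1/(750\gamma))}\right\rfloor$$
*integers that contains the $k$ of every non-negative model of $A$. In particular, it finds $k$ if $\gamma<1/(3000\sqrt N)$.*

*(b) If $\alpha\le1/4$ and $N\ge2$, then*
$$L_+\ge1+\left\lfloor\frac{\log\sqrt{N/2}}{\log(4/\gamma)}\right\rfloor .$$
*This holds even if all columns of $A$ and $M$ must be probability vectors and each vertex must occur $\delta n$ times among the latent points.*

**Remarks:** The average of $m$ orthonormal vertices has length $1/\sqrt m$. A further vertex near this average needs to protrude by only about $\alpha/\sqrt m$. A model that omits it has $\rho=1$, and can treat the protrusion as noise once $\gamma$ is of order $1/\sqrt m$. In a topic model, this is a diffuse topic close to an even blend of sharp topics.

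The lower bound repeats this construction at several scales. The upper bound shows that each scale supports only one value of $k$, and that (5) leaves room for few scales. It uses only the weaker separation $d(M_\ell,\mathsf{CH}\{M_j:j\ne\ell\})\ge\alpha\rho$.

### 3.1. Upper Bound Proof

We first count vertices at a given scale $\varepsilon$. For $z,y\in Q=\mathsf{CH}(X)$, say that

- $z$ *half-covers* $y$ if $d(y,\frac12z+\frac12Q)\le2\varepsilon$;
- $z$ *quarter-covers* $y$ if $d(y,\frac14z+\frac34Q)\le3\varepsilon$.

Two points of $Q$ are *adjacent* if some $z\in Q$ half-covers both. The covering conditions are convex in $z$, so each test below reduces to convex programs.

> **Algorithm 1:** $\mathrm{Count}(X,\varepsilon)$
>
> 1. For each $x\in X$, find the set $\Gamma(x)$ of points of $X$ adjacent to $x$.
> 2. Keep $x$ if (i) some point of $X$ is farther than $4\varepsilon$ from $\mathsf{CH}(X\setminus\Gamma(x))$, and (ii) some $z_x\in Q$ quarter-covers every point of $\Gamma(x)$. Fix one such $z_x$.
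> 3. Output the size of a maximal family of pairwise non-adjacent points $z_x$.

**Lemma 4.** *Suppose each vertex of $K$ is at distance at least $\Delta>0$ from the convex hull of the others, and $\mathsf{dist}(Q,K)\le\varepsilon\le\Delta/125$. Then $\mathrm{Count}(X,\varepsilon)=k$.*

*Proof.* Take the functions $g_\ell$ of Lemma 2. We need three facts.

**(F1)** If $z$ half-covers $y$, then $g_\ell(z)\le2g_\ell(y)+4\varepsilon$. If $z$ quarter-covers $y$, then $g_\ell(z)\le4g_\ell(y)+12\varepsilon$. Both hold because $g_\ell$ is affine, 1-Lipschitz and non-negative on $Q$.

**(F2)** If $w$ half-covers $z$ and $z$ half-covers $y$, then $w$ quarter-covers $y$. Substituting one relation into the other gives error at most $2\varepsilon+\varepsilon$.

**(F3)** The point $m_\ell$ half-covers every $y\in Q$ with $g_\ell(y)\le\Delta/2$. Indeed, by Lemma 2(b), $y$ is within $\varepsilon$ of $\frac12M_\ell+\frac12p$ for some $p\in K$. Replacing $M_\ell$ by $m_\ell$, and $p$ by its nearest point in $Q$, costs at most another $\varepsilon$.

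Give $z\in Q$ the *label* $\ell$ if $g_\ell(z)\le28\varepsilon$. By Lemma 2(b), a point has at most one label. Points with the same label are adjacent, by (F3). Points with labels $\ell\ne j$ are not adjacent, since by (F1) a common half-cover $z$ would have $g_\ell(z)+g_j(z)\le120\varepsilon<\Delta$. It remains to prove two statements.

*Every $z_x$ has a label.* By test (i), there is a unit vector $u$ with $\mathrm{gap}_u>4\varepsilon$ on $X\setminus\Gamma(x)$. Let $M_\ell$ maximize $u\cdot y$ over $K$. By (4) and Lemma 2(a), the affine function $\mathrm{gap}_u+g_\ell$ is at most $4\varepsilon$ at $m_\ell$, and hence at some $y\in X$. Both summands are non-negative, so $y\in\Gamma(x)$ and $g_\ell(y)\le4\varepsilon$. Now (F1) gives $g_\ell(z_x)\le28\varepsilon$.

*Every label occurs.* Choose $x\in X$ with $g_\ell(x)\le2\varepsilon$. By (F3), $\Gamma(x)$ contains every $y\in X$ with $g_\ell(y)\le\Delta/2$, including $x$. So $x$ is at distance at least $\Delta/2-2\varepsilon>4\varepsilon$ from $\mathsf{CH}(X\setminus\Gamma(x))$, and (i) holds.

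If $z$ half-covers both $x$ and $y$, then $g_\ell(z)\le8\varepsilon$ by (F1). By (F3) and (F2), $m_\ell$ then quarter-covers $y$. Thus (ii) holds. Finally, $z_x$ quarter-covers $x$, so $g_\ell(z_x)\le20\varepsilon$. ∎

*Proof of Theorem 3(a).* Compute $X$ by Lemma 1(b). Let $D=d(0,Q)$ and $\theta=1/(750\gamma)$. For
$$R_i=2\sqrt N\,D\,\theta^{-i},\qquad 0\le i\le\lfloor\log(4\sqrt N)/\log\theta\rfloor,$$
output $\mathrm{Count}(X,6\gamma\alpha R_i)$.

Any non-negative model has $\mathsf{dist}(Q,K)\le6\gamma\alpha\rho\le\rho/(2\sqrt N)$. Together with (5), this gives $D/2\le\rho\le2\sqrt ND$. Hence some $i$ in the stated range has $\rho\le R_i<\theta\rho$. For that $i$,
$$\mathsf{dist}(Q,K)\le6\gamma\alpha R_i\le\alpha\rho/125,$$
and Lemma 4 applies with $\Delta=\alpha\rho$. ∎

### 3.2. Lower Bound Proof

Let $t$ be the floor in Theorem 3(b). We may assume $t\ge1$. Put $q=\lceil3/\gamma\rceil$, so that $3\le q\le4/\gamma$.

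Take disjoint sets of coordinates $G_1,\dots,G_t$ with $|G_i|=q^{2i}$. Their coordinate vectors $e_j$ are the *base vertices*. Let $b_i$ be the average of the $e_j$ with $j\in G_i$, so $|b_i|=q^{-i}$. Using $t$ further coordinate vectors $f_1,\dots,f_t$, define
$$w_i=(1-\eta_i)b_i+\eta_if_i,\qquad\eta_i=2\alpha q^{-i}.$$
These are probability vectors, and $\frac34q^{-i}\le|w_i|\le2q^{-i}$. The total number of vertices is $\sum_i(q^{2i}+1)\le2q^{2t}\le N$.

**Separation.** Only $w_i$ uses the coordinate $f_i$. So its distance from the span of the other vertices is at least $\eta_i\ge\alpha|w_i|$. For $j\in G_i$, the vector
$$e_j-\frac{(1-\eta_i)q^{-2i}}{\eta_i}f_i$$
is dual to $e_j$, and its squared length is at most $1+1/(4\alpha^2)\le1/\alpha^2$. Thus (1) holds for the whole family, and therefore for every subfamily.

**Data.** Let $A$ contain $\delta n$ copies of each vertex. Fill any remaining columns with a base vertex.

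**Models.** For $0\le s\le t$, model $s$ uses the base vertices and $w_1,\dots,w_s$. A copy of $w_i$ with $i>s$ gets the latent point $b_i$. Every other column is its own latent point. Condition (2) holds, and $\rho\ge\frac34q^{-s}$.

The non-zero columns of $A-P$ are $\delta n$ copies of each vector $\eta_i(f_i-b_i)$, $i>s$. These vectors are mutually orthogonal, and each has length at most $\frac98\eta_i$. Therefore
$$\tau\le\tfrac94\alpha q^{-s-1}\le\tfrac3q\,\alpha\rho\le\gamma\alpha\rho .$$
We have found $t+1$ models of $A$ with different values of $k$. ∎

### 3.3. The exact dependence on the exponent

Take $\alpha=\delta\le1/36$, $N=\lfloor1/\delta\rfloor$ and $\gamma=6\sqrt\delta$. Then $4/\gamma\le\sqrt{N/2}$, so Theorem 3(b) shows that $k$ is not determined under $\sigma\le6\delta^2\rho$. The two parts of the theorem in fact match at every exponent above $3/2$.

**Corollary 5.** *Fix $\beta>3/2$. At exponent $\beta$ and for all sufficiently small $\delta$, we have $L_+=\lceil1/(2\beta-3)\rceil$. A list of at most this length containing $k$ can be found in polynomial time.*

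*Proof.* Put $x=1/(2\beta-3)$ and $\lambda=\log(1/\delta)$. The fraction in Theorem 3(b) tends to $x$, so its floor is eventually at least $\lceil x\rceil-1$. The hypotheses of Theorem 3(a) hold, and the fraction there is at most
$$\frac{\log4+\lambda/2}{\log13+(\beta-3/2)\lambda}<\max(1,x).$$
Its floor is therefore at most $\lceil x\rceil-1$. ∎

### 3.4. Singular value thresholding stops at 5/2

BKK output the number of singular values of $A/\sqrt n$ that are at least $c(\delta)\cdot\mathsf{opt}$. Here $\mathsf{opt}=d(0,H)$ and $c(\delta)=\delta^2/8$.

**Proposition 6.** *Let $m\ge4$ be even, $N=m$ and $\alpha=\delta=1/m$. No value of $c(\delta)$ makes this rule correct for all non-negative models with $\sigma\le2\delta^{5/2}\rho$.*

*Proof.* First take the vertices $e_1,\dots,e_m$ and the $2m$ data points $e_j\pm2\delta^{5/2}e_{m+1}$. Then $\rho=1$, $\mathsf{opt}=\sqrt\delta$ and $\sigma=s_{m+1}(A)/\sqrt n=2\delta^{5/2}$. Correctness forces $c(\delta)>2\delta^2$.

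Next let $w\in\{\pm1\}^m$ have sum zero, let $a=2\delta/\sqrt m$, and put
$$Y=I+J/m-(1-a)ww^T/m.$$
This non-negative symmetric matrix has eigenvalue 2 on the all-ones vector, $a$ on $w$, and 1 on their orthogonal complement. Form $M$ by appending a row of ones to $Y$.

The columns of $M$ have squared length at most 3. The rows of $Y^{-1}$ have squared length at most $1+1/(4\delta^2)\le1/(3\delta^2)$. So (1) holds. For the noiseless data $A=(M\ M)$, we have $\mathsf{opt}\ge1$ and $s_m(A)/\sqrt n\le a/\sqrt m=2\delta^2$. Correctness forces $c(\delta)\le2\delta^2$, a contradiction. ∎

## 4. Finding k without non-negativity

**Theorem 7.** *Allow vertices of arbitrary sign.*

*(a) If $\gamma\le1/(3000N)$, then $k$ can be found in polynomial time.*

*(b) If $\alpha\le1/4$ and $\gamma\ge7/N$, then $L\ge2$.*

*(c) At a fixed exponent $\beta$ and for sufficiently small $\delta$, we have $L=1$ for $\beta\ge5/2$, and $2\le L\le O_\beta(1)$ for $2<\beta<5/2$. Further, $L=\Theta(\log\log(1/\delta))$ for $\beta=2$, and $L=\Theta_\beta(\delta^{\beta-2})$ for $3/2<\beta<2$.*

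**Remarks:** Cancellation lets $m$ separated unit vectors have an average of length about $\alpha/m$. A whole smaller polytope can then hide at the origin. Hiding $T$ vertices costs a factor $\sqrt T$ in spectral norm, so it takes $m\approx\sqrt T/\gamma$ larger vertices. The same recursion drives both bounds in (c).

### 4.1. The algorithm

Inequality (5) is no longer available, so we need another estimate of $\rho$. Compute $X$ by Lemma 1(b). Then $\mathsf{dist}(Q,K)\le h:=6\gamma\alpha\rho$.

**Claim 8.** *If a convex combination $\sum_{x\in X}c_xx$ is within $\eta$ of $M_\ell$, then $\sum_xc_x|x-M_\ell|\le(N/\alpha)(\eta+2h)$.*

*Proof.* For a probability vector $\lambda$, define the affine function
$$\phi(\lambda)=(1-\lambda_\ell)|M_\ell|+\sum_{j\ne\ell}\lambda_j|M_j|.$$
The triangle inequality and the dual vectors give
$$|M\lambda-M_\ell|\le\phi(\lambda)\le(N/\alpha)|M\lambda-M_\ell|.$$
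Choose $\lambda(x)$ with $|x-M\lambda(x)|\le h$, and let $\bar\lambda=\sum_xc_x\lambda(x)$. Then
$$\sum_xc_x|x-M_\ell|\le h+\phi(\bar\lambda)\le h+(N/\alpha)(\eta+h).\qquad∎$$

*Proof of Theorem 7(a).* Let $X_R=\{x\in X:|x|\ge R\}$. Say that $R>0$ *passes* if $\mathsf{dist}(\mathsf{CH}(X_R),Q)\le48\gamma\alpha R$. Let $R^*$ be the largest length of a point of $X$ that passes. We show that $R^*$ exists and lies in $[\rho/2,2\rho]$.

Suppose $R$ passes. Apply Claim 8 to a shortest vertex, using a combination of $X_R$ and $\eta=h+48\gamma\alpha R$. This gives $R\le\rho+N\gamma(18\rho+48R)$, and hence $R\le2\rho$.

For the other direction, write $m_\ell=\sum_xc_xx$. Claim 8 gives $\sum_xc_x|x-M_\ell|\le18N\gamma\rho\le\rho/4$. So $X_{\rho/2}$ carries at least half the weight. By (4), for every unit vector $u$ some $x\in X_{\rho/2}$ has $\mathrm{gap}_u(x)\le4h$. Hence $\mathsf{dist}(\mathsf{CH}(X_{\rho/2}),Q)\le24\gamma\alpha\rho$, and the smallest length in $X_{\rho/2}$ passes.

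Finally, $\varepsilon=12\gamma\alpha R^*$ lies between $h$ and $24\gamma\alpha\rho\le\alpha\rho/125$. By Lemma 4, $\mathrm{Count}(X,\varepsilon)=k$. ∎

### 4.2. Upper Bound Proof

Work at exponent $\beta>3/2$. Take $L\ge2$ models of one matrix with distinct vertex counts $k_i$, ordered so that $\rho_1\ge\dots\ge\rho_L$. Put $T_i=k_L-k_i$.

For $i<j$, Lemma 1(a) gives $\mathsf{dist}(K_i,K_j)\le6\gamma\alpha\rho_i$. Three applications of Lemma 2(c) yield the following.

1. $K_j$ has $k_i$ vertices at pairwise distance at least $\alpha\rho_i/2$. So $k_j>k_i$, and all but at most one of these vertices have length at least $\alpha\rho_i/4$.
2. $\rho_j\le24\gamma\rho_i$, since otherwise $k_i\ge k_j$.
3. At most $k_i$ vertices of $K_L$ are longer than $\rho_i$. So at least $T_i$ of them have length at most $\rho_i$.

Let $t$ be the least positive integer with $(24\gamma)^t\le\alpha/(4N)$. Then $t=O_\beta(1)$.

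**Lemma 9.** *If $t<i<L-t$, then $\sqrt{T_{i+t}}\le12\gamma\,(T_{i-t}-T_{i+t})$.*

*Proof.* Let $\Phi=\sum_\ell\rho_i/|M_\ell|\le N$, summed over the vertices of $K_i$. By items 1 and 2, at least $k_{i-t}-1$ of these vertices have length at least $\alpha\rho_{i-t}/4\ge N\rho_i$. Hence
$$\Phi\le k_i-k_{i-t}+2\le3(T_{i-t}-T_{i+t}).$$
Let $v$ be the sum of the dual vectors of model $i$. Then $v\cdot p=1$ on $K_i$, and $|v|\le\Phi/(\alpha\rho_i)$.

By item 3, condition (2) and the disjointness of the sets $S_\ell$, at least $T_{i+t}\delta n$ latent points of model $L$ have length at most $2\rho_{i+t}\le\alpha\rho_i/(2N)$. Each such point $p$ has $v\cdot p\le1/2$. Therefore
$$\tfrac12\sqrt{T_{i+t}\delta n}\le|v|\cdot\|P^{(i)}-P^{(L)}\|\le\frac{\Phi}{\alpha\rho_i}\cdot2\gamma\alpha\rho_i\sqrt{\delta n}.$$
So $\sqrt{T_{i+t}}\le4\gamma\Phi$, which proves the lemma. ∎

Put $x_r=12\gamma\sqrt{T_{1+2tr}}$ for $0\le r\le r^*=\lfloor(L-2)/(2t)\rfloor$. Then $12\gamma\le x_r\le\delta^{\beta-2}$, and Lemma 9 says
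$$x_{r+1}^2+x_{r+1}\le x_r^2 .$$
In particular, the sequence decreases and $x_{r+1}\le x_r^2$.

If $\beta>2$, this gives $12\gamma\le\delta^{(\beta-2)2^{r^*}}$, so $r^*=O_\beta(1)$.

In general, $x_{r+1}\ge1/2$ implies $x_r\ge x_{r+1}+1/3$. Once the sequence is below $1/2$, repeated squaring allows at most $\log_2\log_2(1/\gamma)$ further steps. Thus
$$r^*\le3\delta^{\beta-2}+1+\log_2\log_2(1/\gamma).$$
Since $L\le2t(r^*+1)+1$, these estimates and part (a) give all the upper bounds in Theorem 7(c). ∎

### 4.3. Lower Bound Proof

For $m\ge2$, put $a=2\alpha/\sqrt m$ and $Y_m=I-(1-a)J/m$. The columns of $Y_m$ have length between $1/\sqrt2$ and 1, and their average has length $2\alpha/m$. The rows of $Y_m^{-1}$ have squared length at most $1+1/(4\alpha^2)\le1/\alpha^2$. So the columns satisfy (1).

We place $p$ blocks of vertices in mutually orthogonal subspaces. Let block $s$ have size $n_s$, and let $T_s=n_{s+1}+\dots+n_p$. Define the sizes backwards by
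$$n_p=1,\qquad n_s=\lceil5\sqrt{T_s}/\gamma\rceil\quad(1\le s<p).$$
Define scales by $r_1=1$ and $r_{s+1}=\alpha r_s/n_s$. For $s<p$, block $s$ consists of the columns of $r_sY_{n_s}$. Block $p$ is one vector of length $r_p$.

Suppose $T_0\le N$. Let $A$ contain $\delta n$ copies of each vertex, and fill the remaining columns from block 1. Model $s$ uses blocks $1,\dots,s$. Columns from later blocks get the average of block $s$ as their latent point, and all other columns are their own latent points.

Conditions (1) and (2) hold, and model $p$ has no noise. For $s<p$, the matrix $A-P$ has $T_s\delta n$ non-zero columns, each of length at most $3\alpha r_s/n_s$. Bounding the spectral norm by the Frobenius norm gives
$$\tau\le3\alpha r_s\sqrt{T_s}/n_s\le\tfrac35\gamma\alpha r_s\le\gamma\alpha\rho,$$
because $\rho\ge r_s/\sqrt2$. Hence $L\ge p$ whenever $T_0\le N$.

For $p=2$ we have $T_0\le7/\gamma$. This proves (b), and with it the case $2<\beta<5/2$ of (c).

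For the remaining cases put $y_s=\gamma\sqrt{T_s}/6$. Since $n_s\le6\sqrt{T_s}/\gamma$,
$$y_{p-1}=\gamma/6,\qquad y_{s-1}^2\le y_s^2+y_s .$$
The requirement $T_0\le N$ becomes $y_0\le\gamma\sqrt N/6$.

If $3/2<\beta<2$, use $y_{s-1}\le y_s+1/2$, which gives $y_0\le p/2$. We may take $p=\lfloor\gamma\sqrt N/3\rfloor=\Omega(\delta^{\beta-2})$.

If $\beta=2$, then $\gamma\sqrt N$ tends to the constant $10^{-4}$. As long as $y_s\le1$, we have $y_{s-1}/2\le\sqrt{y_s/2}$. So any $p$ with $(\gamma/12)^{2^{1-p}}\le\gamma\sqrt N/12$ is allowed. We may take $p=\log_2\log_2(1/\delta)-O(1)$. This completes the proof of Theorem 7. ∎

## 5. Finding k without the knowledge of δ

We return to the exact hypotheses of Theorem 9 of BKK: $M\ge0$, conditions (1) and (2) with $\alpha=\delta$, and $\sigma\le\delta^3\rho/20$. Each model may now choose its own $\delta$, with $\delta n$ a positive integer.

**Theorem 10.** *Let $n\ge4$. Under these hypotheses, the largest number of values of $k$ that fit one matrix with $n$ columns lies between $\log_2\log_2n-3$ and $\log_2\log_2n+7$.*

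*Proof of the upper bound.* Take two models with $k<k'$. Let $D=d(0,K)$ and $D'=d(0,K')$. The proof of Lemma 18 of BKK shows that $s_{k'}(A)/\sqrt n\ge\delta'^{3/2}\rho'/(4\sqrt{k'})$. Since $k'\le1/\delta'$ and $s_{k+1}(A)/\sqrt n\le\sigma$, we obtain
$$5\delta'^2\rho'\le\delta^3\rho.\tag{6}$$
Thus $\sigma$ and $\sigma'$ are both at most $\delta^3\rho/20$. By Lemma 1(a), $K'$ lies within $\varepsilon=0.3\,\delta^3\rho/\sqrt{\delta'}$ of $K$. By (5), $D\ge\sqrt\delta\rho$. Hence
$$\delta'\ge\delta^5\ \Longrightarrow\ D'\ge D/2.\tag{7}$$

If $\delta'\ge\delta$, then (7) gives $\rho'\ge\sqrt\delta\rho/2$, contradicting (6). So $\delta'<\delta$, and Lemma 1(a) in the other direction gives $\mathsf{dist}(K,K')\le\varepsilon$. Since $k<k'$, Lemma 2(c) forces $\delta'\rho'\le4\varepsilon$, that is,
$$\delta'^{3/2}\rho'\le1.2\,\delta^3\rho.\tag{8}$$

Give each model the potential $\psi=\delta^{3/2}\rho/D$. By (5), $\delta^{3/2}\le\psi\le\delta$. If $\delta'\ge\delta^5$, then (7) and (8) give $\psi'\le2.4\,\delta^3\rho/D\le2.4\,\psi^2$. Otherwise $\psi'<\delta^5\le\psi^2$. In both cases $3\psi'\le(3\psi)^2$.

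Now order $p\ge6$ models by strictly increasing $k$. The sixth has $\delta\le1/6$, so $3\psi\le1/2$. The last has $\psi\ge n^{-3/2}$. Hence $2^{p-6}\le\frac32\log_2n$, which gives the upper bound. ∎

*Proof of the lower bound.* Put $n_1=\lfloor n/2\rfloor$ and $n_{s+1}=\lfloor n_s^2/(16n)\rfloor$. Let $n_p$ be the last non-zero term, and let $\delta_s=n_s/n$. For $s<p$ we have $\delta_s^2/32\le\delta_{s+1}\le\delta_s^2/16$.

Since $\delta_1\ge1/3$, we get $\delta_p\ge32\cdot96^{-2^{p-1}}$. Also $\delta_p^2<16/n$. Together these give $p\ge\log_2\log_2n-3$.

Let $M_1=e_1$, and let $M_i=e_1+2\delta_ie_i$ for $2\le i\le p$. Let $A$ contain $n_i$ copies of $M_i$ for each $i\ge2$. Its remaining columns, at least $n/2$ of them, equal $M_1$.

Model $s$ has weight $\delta_s$ and vertices $M_1,\dots,M_s$. Copies of later vertices get the latent point $M_1$, and all other columns are their own latent points. So (2) holds and $\rho=1$.

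For $2\le i\le s$, the vertex $M_i$ is at distance at least $2\delta_i\ge\delta_s|M_i|$ from the span of the others. The vector $e_1-\sum_{i=2}^se_i/(2\delta_i)$ is dual to $M_1$, and its squared length is at most $1+1/(3\delta_s^2)\le1/\delta_s^2$. So (1) holds.

Model $p$ has no noise. For $s<p$, the perturbations of different vertices are orthogonal, so $\sigma=2\delta_{s+1}^{3/2}\le\delta_s^3/32$. Every $k\in\{1,\dots,p\}$ therefore fits $A$. ∎

## 6. Conclusions

Under the separation and proximity conditions of BKK, the noise exponent for finding $k$ can be lowered from 3 to 2, and no further. Without non-negativity the limit is $5/2$. Both limits are attained in polynomial time, and the input $\delta$ cannot be removed. We have not optimized the constants. For vertices of arbitrary sign and $2<\beta<5/2$, the exact number of consistent values of $k$ remains open.
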